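# Worst-case limits of scalar criteria for prioritized treatment regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several outcomes are ranked by importance, Duke et al. (2024) define an optimal treatment regime through clinical thresholds and then look for a composite outcome that explains it. We determine how well this can work, in the worst case over populations, when the composite is replaced by an arbitrary functional of a patient's outcome distribution, chosen with full knowledge of the population. Such a criterion *serves* a patient if maximizing it loses at most $t$ thresholds, relative to the prioritized regime, on each outcome that the regime consults. With $p$ outcomes and no limit on the number of treatment options, the share of patients that can be guaranteed is exactly $\{t/(1+t)\}^{p-1}$. For monotone criteria, $t\ge 1$, and at most $m$ options per patient, we find the guaranteed share to within a factor of four, uniformly in $p$, $m$ and $t$. This share is exactly $t/(t+p-1)$ when $m=2$, and it equals the unrestricted value if and only if $m\ge 2+(p-2)/(1+t)$. The guarantees come from categorizing mean outcomes at randomly placed cut points. In an explicit two-stage trial with binary treatments and three binary outcomes, no criterion serves more than $4/9$ of patients at $t=1$.

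## 1 Introduction

Clinicians can often rank the outcomes of an intervention without being able to say how much of one they would give up for another. Duke et al. (2024) met this problem in a sequential multiple assignment randomized trial (SMART) on HIV prevention, and they defined an optimal regime using only a ranking and a clinical threshold for each outcome. Their rule works down the ranking and retains the regimes that are within the threshold of the best achievable value. If it reaches an outcome on which no retained regime qualifies, it maximizes that outcome.

The resulting regime does not come with a scalar outcome, which makes it hard to interpret or to compare with other regimes. Duke et al. therefore use inverse reinforcement learning to fit a composite outcome for which it is approximately optimal. In their simulations a fitted linear composite performs much like the prioritized regime. One might hope that a richer class, containing nonlinear utilities, quantiles, or nonlinear functions of the mean outcomes, would give a close approximation in general.

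It is known that exact representation can fail. With two treatments the prioritized rule is, apart from its final tie-break, the lexicographic semiorder of Tversky (1969), which has cycles; Manzini and Mariotti (2012) study such rules on larger choice sets. Hüyük et al. (2022) use a cycle to motivate inverse reinforcement learning with several ordered rewards. Skalse and Abate (2023) show that a multi-objective ordering of policies is expressible by one Markovian reward only if it is a linear weighting. Shakerinava et al. (2025) and Razzaq et al. (2026) give further impossibility results for lexicographic objectives. These results do not say whether a well-chosen scalar criterion is nearly right for most patients.

A related literature approximates Pareto sets by placing a grid on the space of objectives (Papadimitriou and Yannakakis, 2000), possibly leaving one objective unrounded (see Bazgan et al., 2023). Its goal is a small set of solutions for one decision problem. Here one criterion must select a solution in many decision problems, one for each patient.

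We measure a criterion by the share of patients for whom its recommendation is non-inferior to the prioritized one. The best such share is a version, with a clinical margin, of the index of Houtman and Maks (1985). We compute its worst-case value exactly when the number of options is unrestricted. At a margin of one threshold the value is $2^{1-p}$, so each additional outcome halves the guarantee. For monotone criteria and margins of at least one threshold, we determine the value to within a factor of four for every number of options. With two options and a margin of one threshold it is exactly $1/p$, which the best single outcome already guarantees. To our knowledge these are the first sharp bounds of this kind for thresholded lexicographic rules.

Section 2 fixes notation and defines the guaranteed share. Section 3 constructs criteria with a guarantee in every population. Section 4 states the matching limits, and Section 5 gives a small two-stage example. Proofs are in the Supplemental Material that follows the references.

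## 2 Setup and notation

There are $p\ge2$ bounded outcomes $\mathbf Y=(Y_1,\dots,Y_p)$, listed from most to least important, and larger values are better. A *model* specifies the distribution of the baseline history $H$ and, for each history $h$ and regime $\pi$, the conditional law of $\mathbf Y$. Write $V(h,\pi)\in\mathbb R^p$ for the mean of this law. The distinct laws available at $h$ are the *options* at $h$. Any number of stages is allowed. We assume that the mean vectors available at each $h$ form a compact set, and that all functions we integrate are measurable.

Dissimilarity is measured by absolute difference, and each outcome is rescaled so that its clinical threshold is one. The regret of $\pi$ on outcome $\ell$ is $\max_{\pi'}V_\ell(h,\pi')-V_\ell(h,\pi)$. Let $\xi_\ell(h)$ be the set of regimes for which this regret is at most one. Following Duke et al. (2024), define

$$
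j(h)=\max\Big\{\iota:\bigcap_{\ell\le\iota}\xi_\ell(h)\ne\emptyset\Big\},\qquad \mathfrak A(h)=\bigcap_{\ell\le j(h)}\xi_\ell(h).
$$

The prioritized regime $\pi^{\rm opt}$ maximizes outcome $j(h)+1$ over $\mathfrak A(h)$ if $j(h)<p$, and maximizes outcome 1 over $\mathfrak A(h)$ if $j(h)=p$. If the maximizer is not unique, fix any selection. The rule consults the first $J(h)=\min\{j(h)+1,p\}$ outcomes.

Fix a margin $t>0$. An option with mean $v$ is *non-inferior* at $h$ if

$$
v_\ell\ \ge\ V_\ell(h,\pi^{\rm opt})-t\qquad\text{for all }\ell\le J(h),
$$

and *inferior* otherwise. For $t=1$, an inferior option is clinically significantly worse than the prioritized one on a consulted outcome.

### 2.1 Scalar criteria

A *criterion* is any real-valued functional $\Phi$ of boundedly supported laws on $\mathbb R^p$. Examples are the mean or a quantile of a composite $C(\mathbf Y)$, and any function of the mean vector. A criterion is *monotone* if it ranks the law of $\mathbf Y'$ at least as high as that of $\mathbf Y$ whenever $\mathbf Y'\ge\mathbf Y$ componentwise almost surely.

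A criterion sees only the outcome law of the option being scored. Some restriction of this kind is needed, because a score that also sees the history and treatments can simply encode $\pi^{\rm opt}$. The utilities in Lemma 2.2 of Duke et al. are not criteria either, since they depend on the other options through the regrets.

We say that $\Phi$ *serves* $h$ if it attains its maximum over the options at $h$ and every maximizer is non-inferior. Let $S_t(\Phi,P)$ be the probability under model $P$ that $\Phi$ serves $H$. Let $\mathcal P_m$ be the class of models with at most $m\ge2$ options at each history. The guaranteed shares are

$$
F(p,t)=\inf_P\ \sup_\Phi\ S_t(\Phi,P),\qquad F_m(p,t)=\inf_{P\in\mathcal P_m}\ \sup_{\Phi\text{ monotone}}S_t(\Phi,P).
$$

The criterion is chosen after the model. Upper bounds on these quantities therefore apply to every method of fitting a criterion from the relevant class, at every sample size. Throughout we write

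$$
n=p-1,\qquad r=m-1,\qquad \gamma=\frac t{1+t}.
$$

**Remark 2.1.** Means of composite outcomes alone guarantee nothing, because of a familiar weakness of linear scalarization. Let $s=1+t$, and give every patient three options with means $u=(0,0)$, $v=(1/2,-s)$ and $w=(-s,2s^2)$. Let the first law be the $2s:1$ mixture of the other two. The prioritized rule selects $u$, and both $v$ and $w$ are inferior. For every composite $C$, one of $v$ and $w$ maximizes $\mathbb E\,C(\mathbf Y)$. A general criterion has no such difficulty with a single patient, because it can give the prioritized option the top score. The limits below arise from conflicts between patients.

## 3 Grid criteria

Our criteria categorize the first $n$ mean outcomes and compare the categories in order of priority. For $i\le n$, choose a width $L_i\in[1+t,\infty]$ and an offset $\Theta_i$. Define

$$
\kappa_i(v)=\big\lfloor (v_i-\Theta_i)/L_i\big\rfloor,
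$$

so that the cut points for outcome $i$ are $\Theta_i+L_i\mathbb Z$. If $L_i=\infty$, there are no cut points and $\kappa_i\equiv0$. The *grid criterion* ranks a law with mean $v$ by the lexicographic order of $(\kappa_1(v),\dots,\kappa_n(v),v_p)$. With $g$ the logistic function, this ranking is represented by

$$
\kappa_1(v)+g\Big(\kappa_2(v)+g\big(\cdots+g(\kappa_n(v)+g(v_p))\big)\Big).
$$

This function is nondecreasing and upper semicontinuous. The criterion is thus monotone and attains its maximum at every history.

Call a nonempty set $W\subseteq\{1,\dots,J(h)\}$ a *witness set* at $h$ if every inferior option loses more than $t$ on some outcome in $W$. A witness set always exists. With at most $m$ options, there is one of size at most $r$.

**Lemma 3.1.** *Let $t>0$, and for the finite widths let the offsets be independent with $\Theta_i$ uniform on $[0,L_i)$. If $W$ is a witness set at $h$, the grid criterion serves $h$ with probability at least*

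$$
\prod_{i\in W,\ i<p}\frac t{L_i}\ \prod_{i\notin W,\ i<\max W}\Big(1-\frac1{L_i}\Big). \tag{1}
$$

A narrow grid is more likely to detect an important loss, but it is also more likely to act on an unimportant gain. The best balance depends on the number of options. Define

$$
\beta=\min\Big\{\frac{m-1}{p-1},\ \frac1{1+t}\Big\},\qquad G_m(p,t)=(t\beta)^{m-1}(1-\beta)^{p-m}.
$$

**Corollary 3.2.** *Let $t>0$. In every model, some grid criterion serves a share of at least $\gamma^{p-1}$. In every model in $\mathcal P_m$, some grid criterion serves at least $G_m(p,t)$. In every model in $\mathcal P_2$, some grid criterion serves at least $t/(t+p-1)$.*

Each bound is proved using a random criterion whose distribution does not depend on the model, and the bound holds for each patient as a probability over that random choice.

## 4 Limits on the share of patients served

Our first result shows that, when the number of options is unrestricted, no class of criteria has a better guarantee than grids.

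**Theorem 4.1.** *For all $p\ge2$ and $t>0$,*

$$
F(p,t)=\Big(\frac t{1+t}\Big)^{p-1}.
$$

*The infimum is approached by single-stage models with finitely many histories and treatments in which no regret equals its threshold.*

These models satisfy the boundedness and margin conditions (A4) and (A5) of Duke et al. The construction embeds a power of a circular directed graph among the patients' options. The served patients are then counted by the polynomial argument of Blokhuis (1993) and Alon (1998) for Sperner capacity; see also Calderbank et al. (1993).

Letting $t\to0$ shows that no positive share of exact agreement can be guaranteed, even with two outcomes. The theorem also limits what can be gained by matching each patient to one of several criteria.

**Corollary 4.2.** *Let $t=1$. There is a fixed list of $2^{p-1}$ monotone criteria such that every patient in every model is served by one of them. There is a model in which no shorter list of criteria serves all patients.*

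The models for Theorem 4.1 have many treatments, whereas trials usually have few. The next result covers every number of options.

**Theorem 4.3.** *Let $p\ge2$, $m\ge2$ and $t\ge1$. The guaranteed share for monotone criteria with at most $m$ options satisfies:*

1. $F_2(p,t)=t/(t+p-1)$;
2. $F_m(p,t)=\{t/(1+t)\}^{p-1}$ *if and only if* $m\ge2+(p-2)/(1+t)$;
3. $G_m(p,t)\le F_m(p,t)\le4\,G_m(p,t)$.

For fixed $m$ and $t\ge1$, the guarantee is thus of order $p^{-(m-1)}$. At $t=1$ it reaches its floor of $2^{1-p}$ as soon as $m\ge1+p/2$. For $p\le4$, parts 1 and 2 give the exact value for every $m$ and every $t\ge1$.

With two options, every patient has a witness set $\{\ell\}$ and is served by the mean of $Y_\ell$. Some single outcome therefore serves a share of at least $1/p$. At $t=1$, part 1 says that a search over all monotone criteria cannot improve on this in the worst case.

All upper bounds in Theorem 4.3 follow from one inequality.

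**Lemma 4.4.** *Let $t\ge1$. For every integer $k$ with $r-1\le k\le n$,*

$$
F_m(p,t)\ \le\ \frac t{t+n-k}\,\binom k{r-1}^{-1}\max_{r-1\le s\le k}\binom s{r-1}\gamma^s. \tag{2}
$$

The proof spreads patients' prognoses over a large box, so that an arbitrary monotone criterion looks, from a typical patient's position, like a translation-invariant random ordering. Such an ordering induces nested categories on the leading outcomes, which need not be rectangular. We then show that each category boundary that helps some patients must exclude a proportionate number of others.

**Remark 4.5.** The upper bounds do not rest on counting ties as failures. In the models for Theorem 4.1, breaking ties uniformly at random amounts to refining the criterion by a random ranking, so the same bound holds. In the models for Lemma 4.4, one can raise every inferior option slightly in all coordinates without changing the prioritized choice or making that option non-inferior. For criteria that increase strictly under such a shift, (2) then holds even if every tie is resolved in favor of $\pi^{\rm opt}$.

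## 5 A two-stage example

The conflict already appears with three outcomes, two stages of binary treatment, and thresholds of $0.05$, as in the case study of Duke et al. The example below is constructed and does not use their data. We work on the original outcome scale.

Let $H=(x_1,x_2)$ be uniform on $\{0,1,2\}^2$. The treatments are $A^1,A^2\in\{0,1\}$, and there are no interim covariates. Put $y_i=(x_i+A^i)\bmod3$. Given the history and treatments, the outcomes are independent Bernoulli variables with means

$$
0.5+0.04\,y_1,\qquad 0.5+0.04\,y_2,\qquad 0.8-0.08\,(y_1+y_2).
$$

If $x_i=2$, treatment $A^i=1$ lowers outcome $i$ by $0.08$, and the prioritized rule discards it. If $x_i<2$, it raises outcome $i$ by an insignificant $0.04$ and lowers outcome 3 by $0.08$. The prioritized regime therefore consults all three outcomes and assigns $(0,0)$ to everyone. Every other treatment sequence loses at least $0.08$ on some outcome and is inferior at $t=1$.

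The outcome law depends only on $y$, so any criterion reduces to a function $c(y)$. It serves patient $x$ only if $c(x)$ exceeds the values of $c$ at $x+(1,0)$, $x+(0,1)$ and $x+(1,1)$, all modulo 3. The count in Section A.2, with $a=2$ and $b=1$, shows that this holds for at most four of the nine histories. Thus no criterion serves more than $4/9$ of the population, although the prioritized regime is one of the trial's fixed regimes.

## 6 Discussion

We determined how far the approximation of a prioritized regime can be improved by enlarging the class of scalar criteria. In the worst case, passing from means of composites to arbitrary functionals raises the share served from zero to $\{t/(1+t)\}^{p-1}$ and no further. A composite may still fit well in a particular study. Since flexibility does not ensure this, it would be useful to report an estimate of the share served together with the fitted composite.

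Several questions remain. For $3\le m<2+(p-2)/(1+t)$, we have determined $F_m$ only to within a factor of four. Theorem 4.3 does not cover $t<1$ or non-monotone criteria. The models that approach our bounds have outcome ranges that grow relative to the thresholds, and the compactness argument for Lemma 4.4 gives no explicit range. Section 5 shows that a substantial loss occurs at a realistic range, but the sharp guarantee for a fixed range is open.

## Supplemental Material

In the models constructed below, the outcome is its specified mean plus noise from one fixed, bounded, mean-zero law. A criterion then reduces to a function $c$ of the mean vector, and $c$ is nondecreasing if the criterion is monotone. Vector inequalities are componentwise.

### A.1 Proofs of Lemma 3.1 and Corollary 3.2

Averaging over shifts of a grid is a standard device (Hochbaum and Maass, 1985).

*Proof of Lemma 3.1.* Let $u=V(h,\pi^{\rm opt})$ and $\ell=\max W$. If $i<\ell$, then $i\le j(h)$, so every available mean $v$ satisfies $v_i\le u_i+1$. Consider the event that

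- for each $i\in W$ with $i<p$, there is a cut point in $(u_i-t,u_i]$; and
- for each $i\notin W$ with $i<\ell$, there is no cut point in $(u_i,u_i+1]$.

Its probability is (1). Because $L_i\ge1+t$, a cut point in $(u_i-t,u_i]$ rules out one in $(u_i,u_i+1]$. On this event, therefore, $\kappa_i(v)\le\kappa_i(u)$ for every available $v$ and every $i<\ell$.

If $v$ is inferior, then $v_i<u_i-t$ for some $i\in W$. This gives $\kappa_i(v)<\kappa_i(u)$ if $i<p$, and $v_p<u_p$ if $i=p$. In both cases $v$ is ranked strictly below $u$, so it is not a maximizer. ∎

*Proof of Corollary 3.2.* It suffices to bound (1) uniformly in $h$. Averaging over $H$ then shows that some choice of offsets attains the bound.

If every $L_i=1+t$, then (1) has at most $n$ factors, each equal to $\gamma$.

If every $L_i=1/\beta$ and $w=|W\setminus\{p\}|\le r$, then (1) is at least $(t\beta)^w(1-\beta)^{n-w}$. This is at least $G_m$ because $t\beta\le1-\beta$.

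If $m=2$, take $L_i=t+p-i$ and $W=\{\ell\}$. The second product in (1) telescopes to $(t+p-\ell)/(t+p-1)$. Hence (1) equals $t/(t+p-1)$, both for $\ell<p$ and for $\ell=p$. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Corollary 3.2 gives $F\ge\gamma^n$. For the reverse inequality, fix positive integers $a,b$ with $a/b>t$. Put $q=a+b$ and choose $\eta$ with

$$
\max\{t/a,\,1/q\}<\eta<1/b.
$$

For $s\in\Gamma=\{0,\dots,q-1\}$, define

$$
O(s)=\{s,\dots,s+b\}\cup\{0,\dots,s-a\},
$$

where the second set is empty if $s<a$. In all cases $|O(s)\cap\Gamma|=b+1$.

Let the history $x$ be uniform on $\Gamma^n$. The treatments at $x$ are the vectors $y\in\prod_{i\le n}O(x_i)$, and treatment $y$ has mean

$$
\Big(\eta y_1,\dots,\eta y_n,\ -(1+t)\sum_{i\le n}y_i\Big).
$$

On outcome $i\le n$, the regret is at most $b\eta<1$ if $y_i\ge x_i$, and at least $q\eta>1$ otherwise. On outcome $p$, every regret is a multiple of $1+t$. So no regret equals one, and $\xi_1\cap\dots\cap\xi_n$ consists of the treatments $y\ge x$.

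Among these treatments, $y=x$ exceeds every other by at least $1+t$ on outcome $p$. Either $j(x)=n$ and the rule maximizes outcome $p$, or $j(x)=p$ and only $y=x$ remains. In both cases it selects $x$, and $J(x)=p$.

Every other treatment is inferior. It either satisfies $y\ge x$ and loses at least $1+t$ on outcome $p$, or loses at least $a\eta>t$ on an earlier outcome. Write $c(y)$ for the score that a given criterion assigns to $y$. If $x$ is served, then $c(x)>c(y)$ for every other treatment $y$ at $x$.

We count the served histories by the polynomial method of Blokhuis (1993) and Alon (1998). For $x\in\Gamma^n$, let

$$
f_x(y)=\prod_{i\le n}\ \prod_{s\in\Gamma\setminus O(x_i)}(y_i-s).
$$

These polynomials have degree $a-1$ in each variable, so they lie in a space of dimension $a^n$. For $y\in\Gamma^n$, we have $f_x(y)\ne0$ exactly when $y$ is a treatment at $x$.

Suppose $\sum_x\lambda_xf_x=0$, where the sum is over served histories and some coefficient is nonzero. Choose $x^*$ maximizing $c$ among those with $\lambda_x\ne0$. For any other such $x$, $f_x(x^*)\ne0$ would imply $c(x)>c(x^*)$. Evaluating at $x^*$ therefore gives $\lambda_{x^*}f_{x^*}(x^*)=0$, a contradiction.

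The polynomials of served histories are thus linearly independent, and the share served is at most $\{a/(a+b)\}^n$. Let $a/b\downarrow t$. ∎

*Proof of Corollary 4.2.* Use the $2^n$ grids with $L_i=2$ and $\Theta_i\in\{0,1\}$. For any $u$, one of them has a cut point in $(u_i-1,u_i]$ for every $i\le n$. It serves the patient by the proof of Lemma 3.1.

Conversely, Theorem 4.1 gives a model in which every criterion serves a share less than $1/(2^n-1)$. In that model, $2^n-1$ criteria cannot serve everyone. ∎

### A.3 Proof of Lemma 4.4

Fix positive integers $a,b$ with $\rho=a/b>t\ge1$, and an irrational $\eta\in(t/a,1/b)$. We identify $x\in\mathbb Z^p$ with the mean vector $\eta x$, so no regret will equal one. Write $e_i$ for a unit vector, and put $\mathbf 1_{<\ell}=\sum_{i<\ell}e_i$ and $\mathbf 1_{>\ell}=\sum_{i>\ell}e_i$.

**Step 1: the models.** For a positive integer $N$, let the history be $(u,I,\ell)$, with independent components as follows:

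- $u$ is uniform on $\{1,\dots,N\}^p$;
- $I$ is a uniformly chosen subset of $\{1,\dots,k\}$ of size $r-1$;
- $\ell\in\{k+1,\dots,p\}$ has probability proportional to $\nu_\ell$, where $\nu_p=1$ and $\nu_\ell=1/\rho$ for $\ell<p$.

The $m$ options are $u$ and

$$
\begin{aligned}
v&=u+b\mathbf 1_{<\ell}-ae_\ell+N\mathbf 1_{>\ell},\\
w^i&=u+b\mathbf 1_{<\ell}-(a+b)e_i+N\mathbf 1_{>\ell-1},\qquad i\in I.
\end{aligned}\tag{3}
$$

On each outcome before $\ell$, the regrets of $u$ and $v$ are at most $b\eta<1$. Option $w^i$ has regret $(a+b)\eta>1$ on outcome $i$. So exactly $u$ and $v$ survive the first $\ell-1$ outcomes. On outcome $\ell$, $u$ exceeds $v$ by $a\eta>t\ge1$.

Either $j=\ell-1$ and the rule maximizes outcome $\ell$, or $j\ge\ell$ and only $u$ remains. In both cases it selects $u$, and $J\ge\ell$. Each other option loses $a\eta>t$ on one of the first $\ell$ outcomes. A patient is therefore served only if $u$ scores strictly above every option in (3).

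**Step 2: a stationary limit.** Let $\theta<F_m(p,t)$. For each $N$, there is a nondecreasing $c_N:\mathbb Z^p\to\mathbb R$ that serves a share of at least $\theta$ in the model of Step 1.

Let $\Omega$ be the set of complete, transitive relations $\succeq$ on $\mathbb Z^p$ such that $x\ge y$ implies $x\succeq y$. It is a closed subset of $\{0,1\}^{\mathbb Z^p\times\mathbb Z^p}$, hence compact and metrizable. With $U$ uniform on $\{1,\dots,N\}^p$, let $\mu_N$ be the law of the relation

$$
x\succeq y\iff c_N(U+x)\ge c_N(U+y).
$$

Let $\mu$ be a subsequential weak limit of $\mu_N$. A unit translation changes $\mu_N$ by at most $1/N$ in total variation, so $\mu$ is translation invariant.

Let $C_M(I,\ell)$ be the event that $0$ is strictly preferred to all vectors in (3), evaluated at $u=0$ and $N=M$. These events decrease in $M$. So for $N\ge M$, the average of $\mu_N\{C_M(I,\ell)\}$ over $(I,\ell)$ is at least $\theta$. Each $C_M$ depends on finitely many comparisons, so the same bound holds under $\mu$. Letting $M\to\infty$ gives

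$$
\theta\ \le\ \frac\rho{\rho+n-k}\binom k{r-1}^{-1}\sum_{\ell>k}\nu_\ell\sum_{|I|=r-1}\mu\Big\{\bigcap_MC_M(I,\ell)\Big\}. \tag{4}
$$

**Step 3: nested orderings.** For $0\le d\le p$, define

$$
x\succeq_dy\iff x+M\mathbf 1_{>d}\succeq y\ \text{ for some integer }M\ge0.
$$

This relation is complete and monotone, and $x\succeq_dy$ implies $x\succeq_{d-1}y$. Write $\succ_d$ for its strict part and $\sim_d$ for indifference. Then $x\succ_dy$ if and only if $x\succ y+M\mathbf 1_{>d}$ for all $M$.

We claim that, almost surely, $x\succeq_dy$ depends only on the first $d$ coordinates of $x$ and $y$, and $\succeq_d$ is transitive. The statement about $x$ follows from monotonicity. For $y$, consider the events

$$
\{x\succeq_dy+M\mathbf 1_{>d}\}=\{x+M\mathbf 1_{>d}\succeq_dy+M\mathbf 1_{>d}\},\qquad M\in\mathbb Z.
$$

They decrease in $M$ and have equal probability by translation invariance, so they coincide almost surely. Any vector sharing its first $d$ coordinates with $y$ lies between two vectors of the form $y+M\mathbf 1_{>d}$. This proves the statement about $y$.

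For transitivity, suppose $x\succeq_dy\succeq_dz$. Choose $M$ with $y+M\mathbf 1_{>d}\succeq z$. We have just shown that $x\succeq_dy+M\mathbf 1_{>d}$, and transitivity of $\succeq$ gives $x\succeq_dz$. There are countably many null sets involved, and we discard them.

For $0\le d\le k<\ell\le p$, put $z_{d,\ell}=b\sum_{d<i<\ell}e_i$. For $I\subseteq\{d+1,\dots,k\}$ of any size, let $E_d(I,\ell)$ be the random set of $u\in\mathbb Z^p$ such that

$$
u\succ_\ell u+z_{d,\ell}-ae_\ell
\qquad\text{and}\qquad
u\succ_{\ell-1}u+z_{d,\ell}-(a+b)e_i\ \text{ for all }i\in I.
$$

Let $q_d(I,\ell)=\mu\{0\in E_d(I,\ell)\}$. The probabilities in (4) are $q_0(I,\ell)$. The first defining condition implies $u\succeq_{\ell-1}u+z_{d,\ell}$. By monotonicity,

$$
u\in E_d(I,\ell)\ \text{ and }\ u\le x\le u+z_{d,\ell}\quad\Longrightarrow\quad x\sim_{\ell-1}u. \tag{5}
$$

**Step 4: the first $k$ outcomes.** We show that for $1\le d\le k$ and $I\subseteq\{d+1,\dots,k\}$,

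$$
q_d(I,\ell)\ \ge\ q_{d-1}(I,\ell)+\rho^{-1}q_{d-1}(I\cup\{d\},\ell). \tag{6}
$$

Write $A=E_{d-1}(I,\ell)$, $B=E_{d-1}(I\cup\{d\},\ell)\subseteq A$ and $D=E_d(I,\ell)$. Define

$$
A^0=\{u\in A:\ u-se_d\notin A\text{ for }s=1,\dots,b\},\qquad\alpha=\mu\{0\in A^0\}.
$$

Since $z_{d-1,\ell}=z_{d,\ell}+be_d$, monotonicity gives $A+se_d\subseteq D$ for $0\le s\le b$. By the definition of $A^0$, the sets

$$
A^0,\quad A^0+e_d,\quad\dots,\quad A^0+(b-1)e_d,\quad A+be_d
$$

are pairwise disjoint. Translation invariance then gives $q_d(I,\ell)\ge q_{d-1}(I,\ell)+b\alpha$.

Now take $u\in B$. The defining condition for $i=d$ implies $u\succ_{\ell-1}u-ae_d$. Let $s\ge0$ be the largest integer such that $u^*=u-se_d$ belongs to $A$ and satisfies $u^*\sim_{\ell-1}u$. The value $s=0$ qualifies and no $s\ge a$ does, so $0\le s<a$.

If $u^*-s'e_d\in A$ for some $1\le s'\le b$, then (5) would make this point indifferent to $u^*$, contradicting the maximality of $s$. Hence $u^*\in A^0$. It follows that $B\subseteq\bigcup_{s=0}^{a-1}(A^0+se_d)$, so $q_{d-1}(I\cup\{d\},\ell)\le a\alpha$. This proves (6).

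Applying (6) successively for $d=1,\dots,k$ yields

$$
\sum_{I\subseteq\{1,\dots,k\}}\rho^{-|I|}q_0(I,\ell)\ \le\ q_k(\emptyset,\ell). \tag{7}
$$

Let $\chi$ be the indicator that $0\in E_0(\emptyset,\ell)$, and let $Z$ be the number of $i\le k$ with $0\in E_0(\{i\},\ell)$. The left side of (7) is $\mathbb E\{\chi(1+1/\rho)^Z\}$, while $\sum_{|I|=r-1}q_0(I,\ell)=\mathbb E\{\chi\binom Z{r-1}\}$. Therefore

$$
\sum_{|I|=r-1}q_0(I,\ell)\ \le\ q_k(\emptyset,\ell)\max_{r-1\le s\le k}\binom s{r-1}\Big(\frac\rho{1+\rho}\Big)^s. \tag{8}
$$

**Step 5: the remaining outcomes.** We show that

$$
\sum_{\ell>k}\nu_\ell\,q_k(\emptyset,\ell)\ \le\ 1. \tag{9}
$$

For $k\le\ell\le n$, let $T_\ell$ be the event $\{0\sim_\ell z_{k,\ell+1}\}$. These events decrease in $\ell$, and $T_k$ is certain. By (5), $0\in E_k(\emptyset,\ell)$ implies $T_{\ell-1}$. In particular, $q_k(\emptyset,p)\le\mu(T_n)$.

Fix $k<\ell<p$, and for integers $s\ge0$ put

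$$
\varphi(s)=\mu\big(T_{\ell-1}\cap\{se_\ell\succ_\ell0\}\big).
$$

By Step 3, $T_{\ell-1}$ is unchanged by translation along $e_\ell$. Since $0\in E_k(\emptyset,\ell)$ implies $0\succ_\ell-ae_\ell$, we obtain $q_k(\emptyset,\ell)\le\varphi(a)$. The same invariance gives

$$
\varphi(s+1)-\varphi(s)=\mu\big(T_{\ell-1}\cap\{e_\ell\succ_\ell0\sim_\ell-se_\ell\}\big),
$$

which is nonincreasing in $s$. As $\varphi(0)=0$ and $a>b$, it follows that $\varphi(a)\le\rho\,\varphi(b)$.

The event $\{be_\ell\succ_\ell0\}$ is disjoint from $T_\ell$, so $\varphi(b)\le\mu(T_{\ell-1})-\mu(T_\ell)$. Thus

$$
\nu_\ell\,q_k(\emptyset,\ell)\le\mu(T_{\ell-1})-\mu(T_\ell).
$$

Summing over $\ell$ and adding the bound for $\ell=p$ proves (9).

Finally, substitute (8) and (9) into (4), and let $\theta\uparrow F_m(p,t)$ and $\rho\downarrow t$. This gives (2). ∎

### A.4 Proof of Theorem 4.3

Put $s^*=\lfloor(r-1)(1+t)\rfloor$. For $s\ge r$, the ratio of $\binom s{r-1}\gamma^s$ to the preceding term is $s\gamma/(s-r+1)$. This is at least one exactly when $s\le s^*$. The sequence is therefore nondecreasing up to $s^*$ and decreasing afterwards. Lemma 4.4 gives

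$$
F_m\le\frac t{t+n-k}\,\gamma^k\qquad\text{whenever }r-1\le k\le\min\{n,s^*\}. \tag{10}
$$

*Part 1.* Take $r=1$ and $k=0$ in (10), and apply Corollary 3.2.

*Part 2.* The stated condition is equivalent to $n-1\le s^*$. Suppose it holds. If $m\le p$, then (10) with $k=n-1$ gives $F_m\le\gamma^n$. The condition always holds at $m=p$, so for $m>p$ we have $F_m\le F_p\le\gamma^n$. Corollary 3.2 gives equality.

Suppose instead that $n-1>(r-1)(1+t)$, so that $(n-r)/(n-1)>\gamma$. Fix $0<\varepsilon<1-\gamma$. With probability $1-\varepsilon$, use a random grid with all widths $1+t$. With probability $\varepsilon$, use the same widths except that $L_i=\infty$ for one uniformly chosen $i\le n-1$.

Let $W$ be a witness set of size at most $r$. If $\max W\le n-1$, Lemma 3.1 shows that the patient is served with probability at least $(1-\varepsilon)\gamma^{n-1}>\gamma^n$. Otherwise $W$ has at most $r-1$ elements in $\{1,\dots,n-1\}$, and the probability is at least

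$$
(1-\varepsilon)\gamma^n+\varepsilon\,\frac{n-r}{n-1}\,\gamma^{n-1}>\gamma^n.
$$

Neither bound depends on the model, so $F_m>\gamma^n$.

*Part 3.* The lower bound is in Corollary 3.2. For the upper bound there are two cases.

First suppose $n\le r(1+t)$, so that $G_m=\gamma^n$. If $n-1\le s^*$, part 2 applies. Otherwise take $k=s^*$ in (10). Then $1\le n-k<t+2$, and

$$
F_m\le\gamma^{k+1}\le(1+1/t)^{t+1}\gamma^n\le4\,G_m.
$$

The last inequality holds because $(1+1/t)^{t+1}$ is decreasing and $t\ge1$.

Now suppose $n>r(1+t)$, so that $\beta=r/n$. Define $\sigma_i=i!\,e^i/i^i$, with $0^0=1$. The inequalities $(1+1/i)^i<e<(1+1/i)^{i+1/2}$ show that $\sigma_i$ is increasing and that $\sigma_i/\sqrt i$ is decreasing for $i\ge1$. Also,

$$
\max_{0\le x\le1}\binom si x^i(1-x)^{s-i}=\frac{\sigma_s}{\sigma_i\sigma_{s-i}},
$$

with the maximum at $x=i/s$ when $s\ge1$. Consequently

$$
G_m=\frac{t^r\sigma_n}{\sigma_r\sigma_{n-r}\binom nr}\ \ge\ \frac{t^r}{\sigma_r\binom nr}. \tag{11}
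$$

Since $\gamma=t(1-\gamma)$ and $s^*\ge2(r-1)$, we also have

$$
\max_s\binom s{r-1}\gamma^s
=t^{r-1}\binom{s^*}{r-1}(1-\gamma)^{r-1}\gamma^{s^*-r+1}
\le\frac{t^{r-1}\sigma_{s^*}}{\sigma_{r-1}\sigma_{s^*-r+1}}
\le\frac{\sqrt2\,t^{r-1}}{\sigma_{r-1}}. \tag{12}
$$

It remains to choose $k$. If $X$ is binomial with parameters $p$ and $1-1/r$, then

$$
\mathbb E\Big\{(p-X)\binom X{r-1}\Big\}=\binom pr\Big(1-\frac1r\Big)^{r-1}=\binom pr\frac{\sigma_r}{e\,\sigma_{r-1}}.
$$

Choose $k$ so that $(p-k)\binom k{r-1}$ is at least this positive mean. Then $r-1\le k\le n$, and $t+n-k\ge p-k$ because $t\ge1$. Combining (2), (12) and (11),

$$
F_m\ \le\ \frac{\sqrt2\,e\,t^r}{\sigma_r\binom pr}\ \le\ \sqrt2\,e\,G_m\ <\ 4\,G_m.\qquad∎
$$
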